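\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{indentfirst}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\thst}{\theta^{\star}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\D}{\Delta}

\title{Optimism Suffices for Contextual Pricing\\ under Non-Lipschitz Demand: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{xu2026optimal} proved that $\widetilde O(T^{2/3})$ regret is attainable in contextual pricing with linear valuations and arbitrary bounded noise. Their proof pays for the jumps of the demand curve during a capped number of direct probes, and avoids them afterwards by redirecting to a lower price. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions, that needs none of this accounting. The reason is that an optimistic seller selects a grid cell only if its past average demand is already close to the largest demand possible in that cell. The argument treats all adaptive rounds alike and gives explicit constants. It also shows that the redirect can be deleted: estimation followed by ordinary UCB attains the optimal rate.
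\end{abstract}

\section{Introduction}
\label{sec:intro}

A seller who posts a price learns one bit about the buyer: whether the price was accepted. When products and buyers differ from one sale to the next, these bits have to be pooled across contexts. The linear valuation model makes pooling possible by assuming that the context shifts a single unknown demand curve.

\vspace{0.5em}
\noindent
\fbox{\parbox{0.95\textwidth}{\textbf{Pricing protocol.} In each of $T$ rounds:
\small
\begin{enumerate}[leftmargin=*,align=left,itemsep=0pt,topsep=2pt]
\item Nature shows $x_t\in\R^d$ and hides the valuation $y_t=\langle x_t,\thst\rangle+\xi_t$.
\item The seller chooses $p_t\in[0,B]$.
\item The feedback is $o_t=\Ind\{p_t\le y_t\}$, and the payment is $p_to_t$.
\end{enumerate}}}
\vspace{0.5em}

A natural strategy is to estimate $\thst$ and then run an upper-confidence-bound (UCB) rule over a grid of offsets from the predicted valuation. The difficulty is that the prediction error depends on the context. If $\xi_t$ has an atom, the same offset can land below the atom in one round and above it in the next. The purchase probability of that offset then varies by a constant, however accurate the estimate is.

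\citet{xu2026optimal} overcame this difficulty with Conservative-Markdown Redirect-UCB Pricing (CMRUP). Once an offset has been sampled often enough, CMRUP plays its lower neighbor in its place. The analysis bounds direct, redirected and boundary rounds separately. It charges each direct round the height of a jump, caps the number of direct rounds at each offset, and sums the heights over the grid.

\paragraph{Main contribution.}
We reprove their main theorem, that CMRUP has expected regret $\widetilde O(T^{2/3})$, without the three cases, the jump heights or the cap. The same proof covers the algorithm with the redirect removed. To our knowledge, that simpler algorithm was not known to attain this rate for discontinuous demand.

\paragraph{Proof idea.}
An offset always produces a residual price in one short cell. Its purchase probability therefore never exceeds the demand $\sigma$ at the left end of that cell. When UCB selects the offset, its score is at least the oracle revenue, and hence at least the revenue at that left end. So the \emph{average} of its past purchase probabilities is nearly $\sigma$. Numbers that are all at most $\sigma$, and whose average is nearly $\sigma$, have a small total shortfall from $\sigma$. The size of any jump inside the cell plays no role.

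\paragraph{Technical contribution.}
The new step is to compare the selected score with the left end of its own cell. This gives one chain of inequalities (Lemma~\ref{lem:chain}), which we then sum. The algorithm, the bounds \eqref{eq:sandwich} on a probe, and the optimism of the score come from \citet{xu2026optimal}, and we prove everything we use about them. As a routine further saving, a second-moment bound replaces their use of matrix Bernstein.

\begin{table}[t]
\caption{Regret guarantees for linear valuations with unknown noise. The assumptions on the contexts vary between papers; the last two rows share the same assumptions.}
\label{tab:comparison}
\centering
\small
\begin{tabular}{llll}
\toprule
Noise distribution & Method & Regret & Reference\\
\midrule
Lipschitz & explore, then UCB & $\widetilde O(T^{3/4})$ & \citet{luo2022contextual}\\
Lipschitz, second-order smooth & explore, then UCB & $\widetilde O(T^{2/3})$ & \citet{luo2022contextual}\\
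Lipschitz & elimination & $\widetilde O(T^{2/3})$ & \citet{tullii2024improved}\\
Bounded & EXP4 & $\widetilde O(T^{3/4})$ & \citet{xu2022towards}\\
Bounded & UCB with redirect & $\widetilde O(T^{2/3})$ & \citet{xu2026optimal}\\
\textbf{Bounded} & \textbf{UCB, redirect optional} & $\widetilde O(T^{2/3})$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:comparison} lists the nearest results, and Section~\ref{sec:related} discusses them. Sections~\ref{sec:setup} and~\ref{sec:alg} restate the model and the algorithm. The entire proof is in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} comments on its scope.

\section{Related Work}
\label{sec:related}

\paragraph{Pricing with regular noise.}
Regression on uniformly random prices was used to estimate $\thst$ by \citet{fan2024policy} and \citet{luo2022contextual}. The latter follow it with a UCB phase, which is the template of the algorithm studied here. For Lipschitz noise, \citet{tullii2024improved} and \citet{gong2024minimax} reach the exponent $2/3$, and \citet{gong2026multimodal} treat H\"older-smooth demand. These analyses use regularity to turn a small error in the predicted valuation into a small error in demand. We obtain such control only on average over the rounds in which an offset is played, and it comes from the selection rule.

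\paragraph{Pricing with arbitrary noise.}
\citet{xu2022towards} obtained $\widetilde O(T^{3/4})$ regret by running EXP4 over marked-down policies. They rely on the fact that lowering a price by $\delta$ loses at most $\delta$ in revenue. They call this the half-Lipschitz property, and it was already used by \citet{kleinberg2003value}. The closest work is \citet{xu2026optimal}, whose Theorem~1 is the statement we reprove. Theirs is the only earlier proof we know of.

\paragraph{Confidence-bound arguments.}
The UCB rule in this form goes back to \citet{auer2002finite}, and \citet{balseiro2019contextual} study UCB with observations shared across contexts. Examining the last round in which an arm is played is a textbook device \citep[Chapter~1]{slivkins2019introduction}. There it bounds the gap of an arm with a fixed mean. Here it bounds the total shortfall of an arm whose mean changes from round to round.

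\paragraph{Lower bounds.}
Regret of order $T^{2/3}$ is unavoidable even without contexts \citep{kleinberg2003value}; see \citet{xu2022towards,xu2026optimal} for the contextual setting. This paper concerns only the upper bound.

\section{Problem Setup}
\label{sec:setup}

In the protocol above, put $u_t:=\langle x_t,\thst\rangle$ and $S(w):=\Pp(\xi_t\ge w)$. The function $S$ is non-increasing, and a price $p$ earns $pS(p-u_t)$ in expectation. The oracle revenue, the regret of one round, and the expected total regret are
\[
V_t^\star:=\max_{p\in[0,B]}pS(p-u_t),\qquad
r_t:=V_t^\star-p_tS(p_t-u_t)\in[0,B],\qquad
R_T:=\E\sum_{t=1}^T r_t .
\]

\subsection{Assumptions}

The hypotheses are those of \citet{xu2026optimal}. None of them requires $S$ to be continuous.

\begin{assumption}[Boundedness and noise]\label{ass:bdd}
The noises are i.i.d., have mean zero, and are independent of the contexts. The bounds $\|x_t\|_2\le B_x$, $\|\thst\|_2\le B_\theta$, $|\xi_t|\le c$ and $0\le y_t\le B$ hold almost surely, with known positive constants.
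\end{assumption}

\begin{assumption}[Contexts]\label{ass:iid}
The $x_t$ are i.i.d., with $\E[x_tx_t^\top]\succeq\lambda_0I$ for a given $\lambda_0>0$.
\end{assumption}

\begin{assumption}[Price buffer]\label{ass:buffer}
For some $\kappa>0$, almost surely $[u_t-c,u_t+c]\subseteq[\kappa,B]$.
\end{assumption}

\subsection{Notation}

Given tuning constants $C_\theta$ and $C_{\rm ucb}$, set
\[
T_1:=\lceil T^{2/3}\rceil,\qquad
\D:=C_\theta\frac{BB_x^2}{\lambda_0}\sqrt{\frac{d\log T}{T_1}},\qquad
b(n):=C_{\rm ucb}\sqrt{\frac{\log T}{\max\{1,n\}}}.
\]
The grid points are $w_j:=-c+2j\D$ for integers $j$. The algorithm uses the indices $\mathcal I:=\{0,\ldots,M-1\}$, where $M:=\lceil c/\D\rceil$. Thus $w_j\in[-c,c]$ for $j\in\mathcal I$, and $w_M\ge c$. As in \citet{xu2026optimal}, asymptotic notation hides polynomial factors in $d,B_x,B_\theta,B,c,1/\lambda_0,1/\kappa$, and $\widetilde O$ also hides powers of $\log T$.

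\section{Algorithm}
\label{sec:alg}

Algorithm~\ref{alg:main} first computes an estimate $\hth$, which gives the predictions $\hat u_t:=\langle x_t,\hth\rangle$. In every later round it chooses an index $a_t\in\mathcal I$.

\paragraph{Probes and scores.}
To \emph{probe} $j$ in round $t$ is to post the price $\hat u_t+w_{j+1}-3\D$, clipped to $[0,B]$. Let $n_j(t)$ count the probes of $j$ before round $t$. Let $\hat m_j(t)$ be the fraction of them that ended in a sale, or $0$ if there were none. With $b_j(t):=b(n_j(t))$, the optimistic demand and the score of $j$ are
\[
q_j(t):=\min\{1,\hat m_j(t)+b_j(t)\},\qquad
U_{t,j}:=(\hat u_t+w_{j+1}+\D)\,q_j(t).
\]

\begin{algorithm}[htbp]
\caption{Residual-grid UCB with optional warmup and redirect}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Options:} a warmup length $T_w\in\{0,\ldots,T_1\}$; redirect on or off.
\State \textbf{Stage 1.} In rounds $t\le T_1$, post independent prices $p_t\sim\mathrm{Unif}[0,B]$.
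\State Let $G\gets\sum_{t\le T_1}x_tx_t^\top$ and $\hth\gets G^\dagger\sum_{t\le T_1}Bo_tx_t$. \Comment{$\dagger$: pseudoinverse}
\State \textbf{Stage 2.} In each of the next $T_w$ rounds, probe a uniformly random $a_t\in\mathcal I$.
\State \textbf{Stage 3.}
\For{each remaining round $t$}
\State Choose $j_t\in\arg\max_{j\in\mathcal I}U_{t,j}$ and let $a_t\gets j_t$.
\State If the redirect is on, $j_t\ge1$ and $b_{j_t}(t)\le\D$, let $a_t\gets j_t-1$.
\State Probe $a_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Mechanics of the Algorithm}

With $T_w=T_1$ and the redirect on, Algorithm~\ref{alg:main} is exactly CMRUP. With $T_w=0$ and the redirect off, it is least squares followed by ordinary UCB. (\citet{xu2026optimal} already remark that the warmup is inessential.) Under every choice of options, each Stage~3 round satisfies
\begin{equation}\label{eq:rule}
j_t-1\le a_t\le j_t
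\qquad\text{and}\qquad
b_{j_t}(t)\le b_{a_t}(t)+\D .
\end{equation}
The proof uses nothing else about how $a_t$ is obtained from $j_t$.

\section{Regret Analysis}
\label{sec:main}

\begin{theorem}[Cumulative regret]\label{thm:main}
Suppose that Assumptions~\ref{ass:bdd}--\ref{ass:buffer} hold, and fix constants $C_\theta\ge2$ and $C_{\rm ucb}\ge1$. For all $T\ge3$, every version of Algorithm~\ref{alg:main}, including CMRUP, has
\[
R_T\le 2BT_1+8BC_{\rm ucb}\sqrt{MT\log T}+\Bigl(1+4B+\frac{16B}{\kappa}\Bigr)T\D+2B(d+M).
\]
In particular, $R_T=O(T^{2/3}\sqrt{\log T})$.
\end{theorem}

If $2\D>\kappa$, the displayed bound exceeds $BT$ and holds trivially. We therefore assume $2\D\le\kappa$ from now on.

\paragraph{Proof architecture.}
Lemma~\ref{lem:good} is a standard concentration step, and the rest of the proof is deterministic. Lemma~\ref{lem:chain} gives a chain of inequalities for each Stage~3 round. Summing it over the probes of each index proves the theorem.

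\paragraph{Key lemmas.}
Let $\mathcal G_t$ be generated by the rounds before $t$, by $x_t$, and also by $a_t$ when $t>T_1$. Put $m_t:=\E[o_t\mid\mathcal G_t]$. A uniform price sells with probability $y_t/B$, so $m_t=u_t/B$ in Stage~1. After Stage~1, $m_t=S(p_t-u_t)$. Let $\bar m_j(t)$ be the average of $m_s$ over the rounds $s<t$ that probed $j$, or $S(w_j)$ if there were none.

We use the following form of the Hoeffding--Azuma inequality \citep{hoeffding1963,azuma1967}. If each $h_t$ is $\mathcal G_t$-measurable and $\sum_th_t^2\le n$ almost surely, for a constant $n>0$, then
\begin{equation}\label{eq:azuma}
\Pp\Bigl(\Bigl|\sum_{t\le T}h_t(o_t-m_t)\Bigr|>\sqrt{n\log T}\Bigr)\le 2T^{-2}.
\end{equation}
Indeed, Hoeffding's lemma applied round by round gives $\E\exp\bigl(\lambda\sum_th_t(o_t-m_t)-\lambda^2\sum_th_t^2/8\bigr)\le1$. Markov's inequality with $\lambda=\pm4\sqrt{(\log T)/n}$ then gives \eqref{eq:azuma}.

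\begin{lemma}[Good event]\label{lem:good}
Outside an event of probability at most $\D/B+2(d+M)/T$, all $t>T_1$ and $j\in\mathcal I$ satisfy
\[
|\hat u_t-u_t|\le\D
\qquad\text{and}\qquad
|\hat m_j(t)-\bar m_j(t)|\le b_j(t).
\]
\end{lemma}

\begin{proof}
By independence, $\E\|G-\E G\|_F^2\le T_1B_x^4$. By Markov's inequality, $\|G-\E G\|_F\le T_1\lambda_0/2$ except with probability at most $4B_x^4/(\lambda_0^2T_1)\le(\D/B)^2\le\D/B$. When this bound holds, $G\succeq(T_1\lambda_0/2)I$. Apply \eqref{eq:azuma} to each coordinate $i\le d$, with $h_t=x_{t,i}\Ind\{t\le T_1\}$ and $n=T_1B_x^2$. Outside the exceptional events,
\[
\|\hth-\thst\|_2
=\Bigl\|BG^{-1}\sum_{t\le T_1}x_t(o_t-m_t)\Bigr\|_2
\le\frac{2B}{T_1\lambda_0}\,B_x\sqrt{dT_1\log T}
\le\frac{\D}{B_x}.
\]
This gives the first claim.

For each $j\in\mathcal I$ and $1\le n\le T$, apply \eqref{eq:azuma} with $h_s$ the indicator that round $s$ is one of the first $n$ probes of $j$. Whenever $n_j(t)=n$, the sum equals $n(\hat m_j(t)-\bar m_j(t))$, which gives the second claim. If $n_j(t)=0$, the claim holds because $b(0)\ge1$. We have used \eqref{eq:azuma} at most $d+MT$ times, and a union bound finishes the proof.
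\end{proof}

We now work on the good event of Lemma~\ref{lem:good}. For $t>T_1$, let $v_t:=u_t+w_{a_t}$, which lies in $[\kappa,B]$ by Assumption~\ref{ass:buffer}. Before clipping, the posted price is $\hat u_t+w_{a_t}-\D\in[v_t-2\D,v_t]\subseteq[0,B]$. Hence clipping has no effect and $p_t\in[v_t-2\D,v_t]$. Monotonicity of $S$, followed by averaging, gives
\begin{equation}\label{eq:sandwich}
S(w_{a_t})\le m_t\le S(w_{a_t-1}),
\qquad
S(w_j)\le\bar m_j(t)\le S(w_{j-1})\quad(j\in\mathcal I).
\end{equation}
In particular, $\bar m_j(t)$ is non-increasing in $j$. Define
\[
\ell_t:=\frac{V_t^\star+2\D}{v_t},
\qquad
e(n):=2b(n)+2\D+\frac{8\D}{\kappa}.
\]
Up to a rounding term, $\ell_t$ is the demand that the price $v_t$ would need in order to match the oracle.

\begin{lemma}[Break-even demand]\label{lem:chain}
On the good event, every Stage~3 round $t$ with $a_t=j$ satisfies $r_t\le v_t(\ell_t-m_t)$ and
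\begin{equation}\label{eq:chain}
m_t\;\le\;S(w_{j-1})\;\le\;\ell_t\;\le\;\bar m_j(t)+e(n_j(t)).
\end{equation}
\end{lemma}

\begin{proof}
The posted price earns $p_tm_t\ge v_tm_t-2\D$, which gives the bound on $r_t$. The first inequality in \eqref{eq:chain} is part of \eqref{eq:sandwich}. For the second, the oracle could post $u_t+w_{j-1}=v_t-2\D\in[0,B]$, so $V_t^\star\ge v_tS(w_{j-1})-2\D$.

The third inequality is optimism. The price $u_t+w_0$ always sells and prices above $u_t+w_M$ never do. So some optimal price lies in $[u_t+w_k,u_t+w_{k+1}]$ for some $k\in\mathcal I$. Since $q_k(t)\ge\bar m_k(t)\ge S(w_k)$ and $j_t\le j+1$,
\[
V_t^\star\le(u_t+w_{k+1})S(w_k)\le U_{t,k}\le U_{t,j_t}\le v_t\,q_{j_t}(t)+6\D .
\]
Lemma~\ref{lem:good} gives $q_{j_t}(t)\le\bar m_{j_t}(t)+2b_{j_t}(t)$. Using \eqref{eq:rule} and the monotonicity of $\bar m$ in the index, we obtain
\begin{equation}\label{eq:sharp}
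\ell_t\le q_{j_t}(t)+\frac{8\D}{v_t}\le\bar m_j(t)+2b_j(t)+2\D+\frac{8\D}{v_t}.
\end{equation}
Finally, $v_t\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the good event, fix an index $j$ that is probed in Stage~3, and write $\sigma:=S(w_{j-1})$. Let $N_j$ be its total number of probes, including those of Stage~2. Sums over $t$ below run over its Stage~3 probes. By Lemma~\ref{lem:chain} and $v_t\le B$,
\[
\sum_tr_t\le B\sum_t(\ell_t-\sigma)+B\sum_t(\sigma-m_t).
\]
Each sum on the right is at most $\sum_{n=0}^{N_j-1}e(n)$. For the first, \eqref{eq:chain} and $\bar m_j(t)\le\sigma$ give $\ell_t-\sigma\le e(n_j(t))$. For the second, let $\tau$ be the last probe of $j$. By \eqref{eq:sandwich}, every probe of $j$ in either stage has $0\le\sigma-m_t\le1$. Applying \eqref{eq:chain} in round $\tau$ therefore gives
\begin{equation}\label{eq:last}
\sum_t(\sigma-m_t)
\le1+(N_j-1)\bigl(\sigma-\bar m_j(\tau)\bigr)
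\le1+(N_j-1)\,e(N_j-1)
\le\sum_{n=0}^{N_j-1}e(n),
\end{equation}
where the last step holds because $e$ is non-increasing and $e(0)\ge1$.

We have $\sum_{n=0}^{N-1}b(n)\le2C_{\rm ucb}\sqrt{N\log T}$, and $\sum_j\sqrt{N_j}\le\sqrt{MT}$ by Cauchy--Schwarz. So on the good event the regret of Stage~3 is at most
\[
2B\sum_j\sum_{n=0}^{N_j-1}e(n)
\le8BC_{\rm ucb}\sqrt{MT\log T}+\Bigl(4B+\frac{16B}{\kappa}\Bigr)T\D .
\]
The first two stages cost at most $2BT_1$. The exceptional event of Lemma~\ref{lem:good} contributes at most $BT$ times its probability, which is at most $T\D+2B(d+M)$. Adding these terms proves the stated inequality.

For the rate, $\lambda_0\le B_x^2$ gives $\D\ge B/\sqrt{T_1}$, and $c\le B$ then gives $M\le1+\sqrt{T_1}=O(T^{1/3})$. By the definition of $\D$, we also have $T\D=O(T^{2/3}\sqrt{\log T})$.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:conclusion}

\paragraph{Limitations and extensions.}
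Our leading term contains the factor $1/\kappa$. The theorem of \citet{xu2026optimal} allows this, although their proof uses $\kappa$ only through the condition $2\D\le\kappa$. Appendix~\ref{app:kappa} shows that under that condition our factor can be replaced by a logarithm. Our good event also has a larger failure probability than theirs, which is harmless for a bound on expected regret. As in their analysis, the distribution of the contexts matters only for estimating $\thst$.

\paragraph{Computation.}
Every version of the algorithm solves one least-squares problem and then takes $O(d+M)$ operations per round. Removing the redirect does not change this polynomial cost.

\paragraph{Conclusion.}
The $\widetilde O(T^{2/3})$ rate needs no separate mechanism for discontinuities. An index that often lands on the wrong side of a jump accumulates a low sales rate, and UCB stops choosing it for that reason. Inequality \eqref{eq:last} shows that the revenue lost in this way is covered by the confidence and discretization terms that the analysis pays anyway.

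\appendix
\section{More on the Price Buffer}
\label{app:kappa}

This appendix is not needed for Theorem~\ref{thm:main}. We show that, when $2\D\le\kappa$, the coefficient $16B/\kappa$ in that theorem can be replaced by $16+8\log(B/\kappa)$. This is at most $16+8\log T$, because $\kappa\ge\D\ge B/\sqrt{T_1}$.

Keep the notation from the proof of the theorem, and let $F_j:=\sum_{n=0}^{N_j-1}(2b(n)+2\D)$. We retain the weights $v_t$ instead of bounding them by $B$. Inequality \eqref{eq:sharp} gives
\[
\sum_tv_t(\ell_t-\sigma)\le BF_j+8N_j\D .
\]
For $0<z\le B$, repeat \eqref{eq:last} with $\tau$ the last Stage~3 probe of $j$ that has $v_\tau\ge z$, using \eqref{eq:sharp} for the upper bound on $\ell_\tau$. If there is no such probe, the sum below is empty. In either case,
\[
\sum_{t:\,v_t\ge z}(\sigma-m_t)\le F_j+\frac{8N_j\D}{\max\{z,\kappa\}} .
\]
Integrating over $z\in(0,B]$ gives
\[
\sum_tv_t(\sigma-m_t)\le BF_j+8N_j\D\bigl(1+\log(B/\kappa)\bigr).
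\]
By Lemma~\ref{lem:chain}, the Stage~3 probes of $j$ therefore cost at most $2BF_j+N_j\D\bigl(16+8\log(B/\kappa)\bigr)$. Summing over $j$ as before proves the claim.

\end{document}
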